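\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\convd}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\convp}{\stackrel{\mathbb{P}}{\rightarrow}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title[Smooth and match for recurrent diffusions]{Smooth and match estimation for recurrent diffusions: asymptotic normality and exact bandwidth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smooth and match estimator of a drift parameter is obtained by inserting a kernel density estimator into the differential equation for the invariant density of a discretely observed diffusion. Gugushvili and Spreij proved its asymptotic normality for stationary mixing diffusions with a five times differentiable invariant density and bandwidths much larger than $n^{-1/8}$. We show that, with a compactly supported weight function, the same estimator is asymptotically normal under recurrence alone, even if no invariant probability exists. The rate is $\sqrt{N_n}$, where $N_n$ counts the observations in a fixed interval. The invariant density need not be twice differentiable, and the bandwidth may depend on the data in any way. When an explicit constant is nonzero, our bandwidth conditions are necessary as well as sufficient, the lower threshold being $N_n^{-1/2}$. Deleting the diagonal terms of the criterion admits bandwidths down to any order above $N_n^{-1}$. For general weight functions in the stationary mixing case we lower $n^{-1/8}$ to $n^{-1/2}$.
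\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Diffusion models are usually fitted to observations taken at discrete times, and their long-run behaviour often depends on the very parameter that is being estimated. It is therefore useful to have estimators whose validity does not rest on stationarity or on a rate of mixing. The setting of this paper is the equation
\begin{equation}
\label{sde}
dX_t=\mu(X_t;\theta)dt+\sigma(X_t)dW_t
\end{equation}
on the real line. Here $W$ is a Brownian motion, $\sigma$ is known, and $\theta\in\Theta\subset\rr^d$ has true value $\theta_0$. The law of $X_0$ is arbitrary. The data are $Z_j=X_{j\Delta}$, $j=0,\ldots,n$, where $\Delta>0$ is fixed.

The likelihood is seldom explicit. Well-known substitutes for ergodic $X$ are the estimating functions built from the generator by \cite{hansen} and \cite{kessler}. \cite{gs} proposed instead to use the equation $\mu\pi-\frac12(\sigma^2\pi)'=0$ for the invariant density $\pi$. For a weight function $w$ put
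\begin{equation*}
\mathcal{R}(\theta,f)=\int_{\rr}\Bigl(\mu(x;\theta)f(x)-\frac12[\sigma^2(x)f(x)]'\Bigr)^2w(x)dx.
\end{equation*}
Their smooth and match estimator is
\begin{equation}
\label{est}
\hat\theta_n=\operatorname{argmin}_{\theta\in\Theta}R_n(\theta),\qquad R_n(\theta)=\mathcal{R}(\theta,\hat\pi),
\end{equation}
where $\hat\pi$ is a kernel density estimator with bandwidth $h$. Their main result (Theorem 3 in the arXiv version, whose numbering we use) is that $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal. It is proved for $d=1$ and stationary $X$. It requires a moment of order $2+\delta$, strong mixing coefficients with $\sum_k\alpha_\Delta(k)^{\delta/(2+\delta)}<\infty$, smoothness of an order $r\geq5$, a kernel of that order, and a deterministic bandwidth
\begin{equation}
\label{oldrange}
h\asymp n^{-\gamma},\qquad \frac1{2r}<\gamma<\frac18.
\end{equation}

We strengthen this theorem in three ways.
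\begin{enumerate}
\item For compactly supported $w$, stationarity, ergodicity, mixing and moments are all replaced by recurrence. Nothing is assumed about the tails of the return times. The sample size is replaced by the number $N_n$ of observations in a fixed interval.
\item We determine which bandwidths, data-driven ones included, give consistency, $\sqrt{N_n}$-consistency and asymptotic linearity. For $h=N_n^{-\gamma}$ the range \eqref{oldrange} becomes $1/(2r)<\gamma<1/2$, and in general neither end can be moved. Higher order kernels are not needed.
\item For weight functions of unbounded support we replace $1/8$ by $1/2$ in \eqref{oldrange}, under weaker hypotheses than those of \cite{gs}.
\end{enumerate}

Most work on null recurrent diffusions concerns continuous observation, as in \cite{hk} and \cite{ll}, or a vanishing sampling step, as in \cite{bandi}. \cite{brutsche} allow a fixed step when estimating a threshold in a two-valued dispersion coefficient. For Markov chains, the limit laws of \cite{chen00} and \cite{karlsen} use regular variation of the return times, and \cite{li} treat regression on a Harris recurrent chain with errors independent of the chain. These results do not cover \eqref{est}, whose score is quadratic in the empirical measure. We are not aware of an earlier improvement of \eqref{oldrange}.

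Several of our tools have a history. We remove the derivative of $\hat\pi$ by an integration by parts, as in score matching \citep{hyvarinen}. What remains is a weighted integral of $\hat\pi^2$. For independent data such statistics, and the bias caused by their diagonal terms, are well understood, see \cite{hall}, \cite{gine} and \cite{cattaneo}. Martingale decompositions of quadratic forms of ergodic chains were developed by \cite{atchade}. The point here is that the observations in a compact interval form a uniformly ergodic chain with a locally bounded transition density, however slowly $X$ returns. Since \eqref{est} is unchanged when $\hat\pi$ is multiplied by a constant, the estimator depends on the data only through this chain.

Section \ref{assumptions} collects the assumptions and Section \ref{remarks} comments on them. The main results are in Sections \ref{consistency} and \ref{normality}. Section \ref{diagonal} studies a modified criterion, Section \ref{unbounded} treats general weight functions, and Section \ref{examples} gives examples. The proofs are in Section \ref{proofs} and rely on the lemmas of Appendix \ref{appendix}.

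Dots and primes stand for derivatives in $\theta$ and $x$, respectively. We write $\mu_\theta=\mu(\cdot;\theta)$, $\mu_0=\mu_{\theta_0}$, $\dot\mu_0=\dot\mu(\cdot;\theta_0)$ and $\delta_\theta=\mu_\theta-\mu_0$. For a kernel $K$ we put $K_h(x)=h^{-1}K(x/h)$ and $\kappa=\int K^2$. Integrals without a differential are Lebesgue integrals in $x$. The symbol $\lesssim$ hides a constant that does not depend on the sample size or the bandwidth. Probabilities are computed under $\theta_0$, and $P$ is the transition kernel of $(Z_j)$.

\section{Assumptions}
\label{assumptions}

\begin{assump}
\label{a_theta}
The set $\Theta\subset\rr^d$ is compact and convex, and $\theta_0$ lies in its interior.
\end{assump}

\begin{assump}
\label{a_rec}
The function $\mu_0$ is continuous, and $\sigma$ is positive and continuously differentiable. The process $X$ is a recurrent weak solution of \eqref{sde}, that is,
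\begin{equation*}
\int_0^x\exp\Bigl(-\int_0^y\frac{2\mu_0}{\sigma^2}\Bigr)dy\rightarrow\pm\infty\quad\text{as }x\rightarrow\pm\infty.
\end{equation*}
\end{assump}

\begin{assump}
\label{a_drift}
The derivative $\delta_\theta'(x)$ exists. Both $\delta_\theta(x)$ and $\delta'_\theta(x)$ are twice differentiable in $\theta$, and they and these derivatives are jointly continuous.
\end{assump}

\begin{assump}
\label{a_kernel}
The kernel $K\in C^1(\rr)$ is even, vanishes outside $[-1,1]$ and has integral one.
\end{assump}

\begin{assump}
\label{a_w}
The weight function $w\in C^1(\rr)$ is nonnegative and has compact support $S$.
\end{assump}

\begin{assump}
\label{a_h}
The bandwidths $h=h_n$ are positive random variables with $h\convp0$.
\end{assump}

Fix a compact interval $I$ whose interior contains $S$. Let
\begin{equation*}
\pi(x)=\frac{c}{\sigma^2(x)}\exp\Bigl(\int_0^x\frac{2\mu_0}{\sigma^2}\Bigr),\qquad\text{with $c$ such that }\int_I\pi=1.
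\end{equation*}
Then $\pi\in C^1(\rr)$ and $\mu_0\pi=\frac12(\sigma^2\pi)'$, but $\int_\rr\pi$ may be infinite. Put
\begin{equation*}
N=N_n=\sum_{j=0}^n1_I(Z_j),\qquad \hat\pi(x)=\frac1N\sum_{j=0}^nK_h(x-Z_j),\qquad \pi_h=K_h*\pi.
\end{equation*}
Dividing by $N$ rather than by $n+1$ does not change the minimisers in \eqref{est}. We let $\hat\theta_n$ be any measurable minimiser, defined arbitrarily if $N=0$. Finally, set
\begin{equation}
\label{defD}
\mathcal{D}\psi=\frac{(\sigma^2\pi^2\psi)'}{2\pi^2}=(2\mu_0-\sigma\sigma')\psi+\frac12\sigma^2\psi',\qquad g=\mathcal{D}(\dot\mu_0w).
\end{equation}

\begin{assump}
\label{a_ident}
The function $R(\theta)=\int\delta_\theta^2\pi^2w$ is positive for $\theta\neq\theta_0$, and the matrix $H=2\int\dot\mu_0\dot\mu_0^T\pi^2w$ is nonsingular.
\end{assump}

\begin{assump}
\label{a_holder}
The function $g$ is H\"older continuous of some order $\rho\in(0,1]$.
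\end{assump}

\section{Remarks on assumptions}
\label{remarks}

\begin{rem}
\label{rem_density}
Under Assumption \ref{a_rec} the solution is unique in law, does not explode, and visits every point at arbitrarily large times, see Section 5.5 in \cite{karatzas}. We use two further classical facts. First, $X$ has a transition density $p_t(x,y)$ with respect to $\pi(y)dy$ that is positive, jointly continuous in $(t,x,y)$ and symmetric in $(x,y)$, see Section 4.11 in \cite{ito}. Second, by \cite{karlin},
\begin{equation}
\label{km}
p_t(x_1,y_1)p_t(x_2,y_2)\geq p_t(x_1,y_2)p_t(x_2,y_1)\qquad(x_1\leq x_2,\ y_1\leq y_2).
\end{equation}
Recurrence is required at $\theta_0$ only. Without it $N_n$ stays bounded. \qed
\end{rem}

\begin{rem}
Assumption \ref{a_holder} holds if $\mu_0$, $\sigma'$, $\dot\mu_0'$ and $w'$ are locally H\"older of some positive order. Assumption \ref{a_ident} consists of the identifiability and nondegeneracy conditions of \cite{gs}, since $R(\theta)=\mathcal{R}(\theta,\pi)$ and $H=\ddot R(\theta_0)$. \qed
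\end{rem}

\begin{rem}
Assumption \ref{a_h} does not restrict the way in which $h$ depends on the data. This matters in the null recurrent case, where the order of $N_n$ is unknown and a natural bandwidth is a function of $N_n$. \qed
\end{rem}

\section{Consistency}
\label{consistency}

The criterion $R_n$ contains $\hat\pi'$, but the part of it that depends on $\theta$ does not.

\begin{lemma}
\label{l_identity}
Let Assumption \ref{a_rec} hold. If $\psi,f\in C^1(\rr)$ and one of them has compact support, then
\begin{equation}
\label{parts}
2\int\psi f\Bigl(\mu_0f-\frac12(\sigma^2f)'\Bigr)=\int(\mathcal{D}\psi)f^2.
\end{equation}
If also Assumptions \ref{a_drift} and \ref{a_w} hold, then for all $f\in C^1(\rr)$
\begin{equation}
\label{identity}
\mathcal{R}(\theta,f)-\mathcal{R}(\theta_0,f)=\int q_\theta f^2,\qquad q_\theta=\delta_\theta^2w+\mathcal{D}(\delta_\theta w).
\end{equation}
\end{lemma}

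In particular $\dot R_n(\theta_0)=\int g\hat\pi^2$, while $\int g\pi^2=0$. This score has two sources of bias, described by
\begin{equation}
\label{biases}
B(h)=\int g\pi_h^2,\qquad b=\kappa\int g\pi=\kappa\int(\mu_0-\sigma\sigma')\dot\mu_0\,\pi w.
\end{equation}
The first comes from smoothing and the second from the diagonal terms of $\hat\pi^2$. Since $\pi\in C^1$ and $K$ is even, $\pi_h-\pi=o(h)$ uniformly on $S$. Hence we always have
\begin{equation}
\label{littleo}
B(h)=o(h),\qquad h\rightarrow0.
\end{equation}

\begin{thm}
\label{t_cons}
Let Assumptions \ref{a_theta}--\ref{a_holder} hold. If $N_nh\convp\infty$, then $\hat\theta_n\convp\theta_0$. If $b\neq0$, the converse holds too.
\end{thm}

\begin{thm}
\label{t_root}
Let Assumptions \ref{a_theta}--\ref{a_holder} hold. If
\begin{equation}
\label{c_root}
\frac{1}{N_nh^2}=\Op(1)\quad\text{and}\quad\sqrt{N_n}\,B(h)=\Op(1),
\end{equation}
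then $\sqrt{N_n}(\hat\theta_n-\theta_0)=\Op(1)$. If $b\neq0$, the converse holds too.
\end{thm}

\begin{rem}
By \eqref{littleo}, the bandwidth $h=N_n^{-1/2}$ satisfies \eqref{c_root} in every model and for every kernel allowed by our assumptions. \qed
\end{rem}

\section{Asymptotic normality}
\label{normality}

Define
\begin{equation*}
v=2g\pi,\qquad \zeta_n=\frac1{\sqrt{N_n}}\sum_{j=0}^nv(Z_j),\qquad \Sigma=\int vv^T\pi+2\sum_{k=1}^\infty\int v(P^kv)^T\pi.
\end{equation*}
The following theorem is our main result.

\begin{thm}
\label{t_main}
Let Assumptions \ref{a_theta}--\ref{a_holder} hold. Then the series defining $\Sigma$ converges, $\Sigma$ is positive definite, and $\zeta_n\convd\mathcal{N}(0,\Sigma)$. If $N_nh\convp\infty$, then
\begin{equation}
\label{expansion}
\sqrt{N_n}(\hat\theta_n-\theta_0)=-(H+\op(1))^{-1}\Bigl\{\zeta_n+\sqrt{N_n}B(h)+\frac{b+\op(1)}{\sqrt{N_n}\,h}+\op(1)\Bigr\}.
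\end{equation}
In particular, the conditions
\begin{equation}
\label{c_normal}
N_nh^2\convp\infty\quad\text{and}\quad\sqrt{N_n}\,B(h)\convp0
\end{equation}
imply that
\begin{equation}
\label{linear}
\sqrt{N_n}(\hat\theta_n-\theta_0)=-H^{-1}\zeta_n+\op(1)\convd\mathcal{N}(0,H^{-1}\Sigma H^{-1}).
\end{equation}
If $b\neq0$, then \eqref{c_normal} is also necessary for the equality in \eqref{linear}, among all bandwidths satisfying Assumption \ref{a_h}.
\end{thm}

\begin{rem}
\label{rem_power}
By \eqref{littleo}, the conditions \eqref{c_normal} hold whenever $h\sqrt{N_n}$ tends to infinity slowly enough. Suppose now that $\pi\in C^r$ for some $r\geq2$ and that the moments of $K$ of orders $1,\ldots,r-1$ vanish. Since $B(h)=\int v(\pi_h-\pi)+\int g(\pi_h-\pi)^2$, Taylor's formula gives
\begin{equation*}
B(h)=c_rh^r+o(h^r),\qquad c_r=\frac1{r!}\int u^rK(u)du\int v\pi^{(r)}.
\end{equation*}
Thus \eqref{linear} holds for $h=N_n^{-\gamma}$ when
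\begin{equation*}
\frac1{2r}<\gamma<\frac12.
\end{equation*}
At the left and right endpoints the limit is normal with mean $-H^{-1}c_r$ and $-H^{-1}b$, respectively. If $b$ and $c_r$ are nonzero, the error has exact order $N_n^{-\min(1/2,\,r\gamma,\,1-\gamma)}$ for $0<\gamma<1$, and $\hat\theta_n$ is inconsistent for $\gamma\geq1$. \qed
\end{rem}

\begin{rem}
If $X$ is positive recurrent, then $N_n/n\rightarrow1/\int_\rr\pi$ almost surely. Multiplying $\pi$ by a constant divides $H^{-1}\Sigma H^{-1}$ by that constant. Hence the limit in \eqref{linear} holds with $n$ in place of $N_n$ once $\pi$ is normalised as a probability density. For $d=1$ the variance is then the one found by \cite{gs}. \qed
\end{rem}

\section{Removal of the diagonal terms}
\label{diagonal}

The criterion $R_n$ is a double sum over the observations. Following the device of \cite{hall}, delete the terms with equal indices and let $\tilde\theta_n$ be a measurable minimiser over $\Theta$ of
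\begin{equation*}
\tilde R_n(\theta)=R_n(\theta)-\frac1{N^2}\sum_{j=0}^n\mathcal{R}\bigl(\theta,K_h(\cdot-Z_j)\bigr).
\end{equation*}

\begin{thm}
\label{t_diag}
Let Assumptions \ref{a_theta}--\ref{a_holder} hold. If $N_nh\convp\infty$ and $\sqrt{N_n}B(h)\convp0$, then \eqref{linear} holds for $\tilde\theta_n$. In particular, it holds for $h=N_n^{-\gamma}$ with any $\gamma\in[1/2,1)$.
\end{thm}

The last choice requires no knowledge of the smoothness of $\pi$ or of the strength of recurrence.

\section{Weight functions with unbounded support}
\label{unbounded}

In this section $d=1$ and $X$ is stationary. We take $I=\rr$, so that $N=n+1$ and $\pi$ is a probability density. Let
\begin{equation*}
\alpha(t)=\sup_{A_1,A_2}|\pp(X_0\in A_1,X_t\in A_2)-\pp(X_0\in A_1)\pp(X_t\in A_2)|,
\end{equation*}
so that $\alpha(k\Delta)\leq\alpha_\Delta(k)$. Let $\beta(t)$ be the total variation distance, defined as a supremum over sets, between the law of $(X_0,X_t)$ and the product of its marginals.

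Under summable $\alpha$-mixing, \cite{gs} bound the integrated variance of $\hat\pi$ by a multiple of $1/(nh^2)$. They remark that the usual order $1/(nh)$, known under $\beta$-mixing from \cite{viennet}, appears to need further conditions. For scalar diffusions it does not. The next lemma complements the comparisons of mixing properties in \cite{chc}.

\begin{lemma}
\label{l_mixing}
If Assumption \ref{a_rec} holds and $X$ is stationary, then $\beta(t)\leq8\alpha(t)$ for all $t>0$.
\end{lemma}

\begin{thm}
\label{t_general}
Let Assumptions \ref{a_theta}, \ref{a_rec}, \ref{a_kernel} and \ref{a_ident} hold. Let $\sum_k\alpha(k\Delta)<\infty$, let $\pi$ be bounded and let $\pi'\in L_2(\rr)$. Suppose that $w\in C^1(\rr)$ is nonnegative, that $\mu,\dot\mu,\ddot\mu,\dddot\mu$ and $\dot\mu'$ are jointly continuous, and that
\begin{equation}
\label{bounded}
\dot\mu^2w,\qquad(|\dot\mu|+|\dddot\mu|)(|\mu_0|+\sigma^2+|\sigma\sigma'|)w,\qquad\sigma^2(|\dot\mu'|w+|\dot\mu w'|)
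\end{equation}
are bounded on $\rr\times\Theta$. If $h$ is deterministic, $h\rightarrow0$ and $nh^2\rightarrow\infty$, then
\begin{equation*}
\sqrt{n+1}(\hat\theta_n-\theta_0)=-\frac{\zeta_n+\sqrt{n+1}\,B(h)+\op(1)}{H+\op(1)},
\end{equation*}
where $\zeta_n\convd\mathcal{N}(0,\Sigma)$ and $\Sigma>0$.
\end{thm}

\begin{rem}
With $\sigma>0$ understood as part of the model, the hypotheses on $X$, $\mu$, $K$ and $w$ follow from those of Theorem 3 in \cite{gs}. Their smoothness and kernel assumptions give $\|\pi_h-\pi\|_2\lesssim h^r$, and hence $|B(h)|\lesssim h^r$ because $g$ is bounded. Their conclusion therefore holds for $1/(2r)<\gamma<1/2$. Their moment condition, their stronger mixing condition, their bound on $v^{(r)}$ and their assumption $\Sigma>0$ can all be dropped. We do not treat unbounded support without mixing, and we make no claim of efficiency. \qed
\end{rem}

\section{Examples}
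\label{examples}

Let $\sigma=1$ and $K\geq0$, and let $w\not\equiv0$ be smooth with compact support.

For the Ornstein--Uhlenbeck drift $\mu(x;\theta)=-\theta x$ with $\theta_0>0$ one finds
\begin{equation*}
b=\kappa\theta_0\int x^2\pi w>0,\qquad c_2=2\theta_0^2H\int u^2K(u)du>0.
\end{equation*}
So for $h\asymp n^{-\gamma}$ the estimator has a centred normal limit at rate $\sqrt n$ exactly when $1/4<\gamma<1/2$. Since $b>0$ for kernels of every order, the condition $nh^2\rightarrow\infty$ in Theorem \ref{t_general} cannot be weakened.

For $\mu(x;\theta)=-\theta x/(1+x^2)$, a model of the type studied by \cite{hk}, the function $\pi$ is proportional to $(1+x^2)^{-\theta_0}$. The moment condition of \cite{gs} forces $\theta_0>3/2$. The process is positive recurrent for $\theta_0>1/2$, null recurrent for $|\theta_0|\leq1/2$, and transient otherwise. With the single choice $h=N_n^{-1/3}$, Theorem \ref{t_main} gives \eqref{linear} for every $\theta_0\geq-1/2$.

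For $\mu(x;\theta)=-\theta x-\sgn(x)|x|^{1/2}$ with $\theta_0>0$, the density $\pi$ is not twice differentiable. Here $B(h)=O(h^{3/2})$, so \eqref{linear} holds for $h=N_n^{-\gamma}$ with $1/3<\gamma<1/2$.

\section{Proofs}
\label{proofs}

\begin{proof}[Proof of Lemma \ref{l_identity}]
The equation for $\pi$ gives $\mu_0f-\frac12(\sigma^2f)'=-\frac12\sigma^2\pi(f/\pi)'$. The left-hand side of \eqref{parts} is therefore $-\frac12\int\sigma^2\pi^2\psi\,[(f/\pi)^2]'$, and integration by parts proves \eqref{parts}. For \eqref{identity}, write $\mu_\theta=\mu_0+\delta_\theta$, expand the square and take $\psi=\delta_\theta w$.
\end{proof}

In the next three proofs we use that $q_\theta$, $\dot q_\theta$ and $\ddot q_\theta$ are jointly continuous and vanish outside $S$. Moreover, $\dot q_{\theta_0}=g$ and $\int q_\theta\pi^2=R(\theta)$, whence $\int\ddot q_{\theta_0}\pi^2=H$. The diagonal part of $\hat\pi^2$ is denoted by
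\begin{equation*}
\Gamma_n(x)=\frac1{N^2}\sum_{j=0}^nK_h(x-Z_j)^2.
\end{equation*}

\begin{proof}[Proof of Theorem \ref{t_cons}]
Let $Nh\convp\infty$. Lemma \ref{l_score}(a) and the uniform convergence of $\pi_h$ to $\pi$ on $S$ give
\begin{equation}
\label{l1}
\int_S|\hat\pi^2-\pi^2|\convp0.
\end{equation}
By \eqref{identity}, $\sup_\theta|R_n(\theta)-R_n(\theta_0)-R(\theta)|\convp0$. Hence $R(\hat\theta_n)\convp0$. As $R$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$, consistency follows.

Conversely, let $\hat\theta_n\convp\theta_0$. With probability tending to one $\hat\theta_n$ is interior, and then $\int\dot q_{\hat\theta_n}\hat\pi^2=0$. By Lemma \ref{l_score}(a),
\begin{equation*}
\Bigl|\int g\hat\pi^2\Bigr|\leq\|g-\dot q_{\hat\theta_n}\|_\infty\int_S\hat\pi^2=\op\Bigl(1+\frac1{Nh}\Bigr).
\end{equation*}
On the other hand, Lemmas \ref{l_clt} and \ref{l_score} give $\int g\hat\pi^2=(b+\op(1))/(Nh)+\op(1)$. If $b\neq0$, the two statements force $1/(Nh)\convp0$.
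\end{proof}

\begin{proof}[Proof of Theorems \ref{t_root} and \ref{t_main}]
The claims about $\Sigma$ and $\zeta_n$ are in Lemma \ref{l_clt}. Let $Nh\convp\infty$. By Theorem \ref{t_cons}, with probability tending to one,
\begin{equation*}
0=\int\dot q_{\hat\theta_n}\hat\pi^2=\int g\hat\pi^2+H_n(\hat\theta_n-\theta_0),\qquad H_n=\int_0^1\Bigl(\int\ddot q_{\theta_0+t(\hat\theta_n-\theta_0)}\hat\pi^2\Bigr)dt.
\end{equation*}
Consistency and \eqref{l1} give $H_n\convp H$. Inserting parts (b) and (c) of Lemma \ref{l_score} yields \eqref{expansion}. Each of \eqref{c_root} and \eqref{c_normal} implies $Nh\convp\infty$, so both sufficiency claims follow.

Now let $b\neq0$ and $\sqrt N(\hat\theta_n-\theta_0)=\Op(1)$. Then $\hat\theta_n$ is consistent, so $Nh\convp\infty$ by Theorem \ref{t_cons}, and \eqref{expansion} applies. Denote the second and third terms in its braces by $x_n$ and $y_n$. Then $x_n+y_n=\Op(1)$, and $x_n+y_n=\op(1)$ if the equality in \eqref{linear} holds. These two terms cannot cancel. Indeed, by \eqref{littleo},
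\begin{equation*}
|x_n||y_n|=|b+\op(1)|\,\frac{|B(h)|}h\convp0,
\end{equation*}
and therefore
\begin{equation*}
|x_n|+|y_n|\leq|x_n+y_n|+2\min(|x_n|,|y_n|)=|x_n+y_n|+\op(1).
\end{equation*}
Since $b\neq0$, this gives \eqref{c_root} in the first case and \eqref{c_normal} in the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_diag}]
By \eqref{identity}, $\tilde R_n(\theta)-\tilde R_n(\theta_0)=\int q_\theta(\hat\pi^2-\Gamma_n)$. By Lemma \ref{l_score}(a), relation \eqref{l1} holds with $\hat\pi^2-\Gamma_n$ in place of $\hat\pi^2$. The consistency argument and the Taylor expansion above used only this relation. Hence
\begin{equation*}
\tilde\theta_n-\theta_0=-(H+\op(1))^{-1}\int g(\hat\pi^2-\Gamma_n),
\end{equation*}
and Lemma \ref{l_score}(c) gives the result. The last assertion follows from \eqref{littleo}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l_mixing}]
Let $X^*$ be an independent copy of $X$, and let $T=\inf\{s:X_s=X_s^*\}$. By the strong Markov property of the pair, on $\{T\leq t\}$ the variables $X_t$ and $X_t^*$ are conditionally independent and identically distributed given the past at time $T$. Thus $(X_0,X_t)$ and $(X_0,X_t^*)$ have the same law on this event, so that $\beta(t)\leq\pp(T>t)$. Also, $\sgn(X_t-X_t^*)$ has conditional mean zero on this event. On $\{T>t\}$ the order of the two continuous paths has not changed. Consequently
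\begin{equation*}
\pp(T>t)=\ee[\sgn(X_0-X_0^*)\sgn(X_t-X_t^*)].
\end{equation*}
We use the inequality $|\operatorname{Cov}(f_1(X_0),f_2(X_t))|\leq4\alpha(t)\|f_1\|_\infty\|f_2\|_\infty$, which is Theorem 17.2.1 in \cite{ibragimov}. Applied conditionally on $X^*$, it bounds the last expectation by $4\alpha(t)+\ee[s(X_0^*)s(X_t^*)]$, where $s(x)=\ee\sgn(X_0-x)$. Since $|s|\leq1$ and $\ee s(X_0^*)=0$, a second application gives the bound $8\alpha(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_general}]
Let $F(y,z)=\int(K_h(\cdot-y)-\pi_h)(K_h(\cdot-z)-\pi_h)$. This function is bounded by $4\kappa/h$ and has mean zero under the product of the marginals. By Lemma \ref{l_mixing}, $|\ee F(Z_0,Z_k)|\lesssim\alpha(k\Delta)/h$ for $k\geq1$. Summing over $k$, and repeating the argument with $(K_h)'$, we get
\begin{equation}
\label{mise}
\ee\|\hat\pi-\pi_h\|_2^2\lesssim\frac1{nh},\qquad\ee\|\hat\pi'-\pi_h'\|_2^2\lesssim\frac1{nh^3}.
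\end{equation}
Since $\pi'\in L_2$, we have $\|\pi_h-\pi\|_2\lesssim h$ and $\|\pi_h'\|_2\lesssim1$. With $e_n=h+(nh)^{-1/2}$ it follows that $\|\hat\pi^2-\pi^2\|_1=\Op(e_n)$ and $\|\hat\pi'\|_2=\Op(e_n/h)$.

As $\hat\pi$ has compact support, \eqref{parts} allows us to define
\begin{equation*}
\Lambda_n(\theta)=2\int\dot\mu_\theta w\hat\pi\Bigl(\mu_0\hat\pi-\frac12(\sigma^2\hat\pi)'\Bigr)=\int\mathcal{D}(\dot\mu_\theta w)\hat\pi^2.
\end{equation*}
Expanding the square in $R_n$ gives
\begin{equation}
\label{general}
R_n(\theta)-R_n(\theta_0)=\int\delta_\theta^2w\hat\pi^2+\int_{\theta_0}^\theta\Lambda_n(t)dt.
\end{equation}
By \eqref{bounded}, $\mathcal{D}(\dot\mu_\theta w)$ is bounded uniformly in $\theta$. The function $\sigma^2\pi^2\dot\mu_\theta w$ and its derivative are integrable, so $\int\mathcal{D}(\dot\mu_\theta w)\pi^2=0$. The second expression for $\Lambda_n$ therefore gives $\|\Lambda_n\|_\infty=\Op(e_n)$. The first expression and \eqref{bounded} give
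\begin{equation*}
\|\ddot\Lambda_n\|_\infty\lesssim\|\hat\pi\|_2(\|\hat\pi\|_2+\|\hat\pi'\|_2)=\Op(e_n/h).
\end{equation*}
Taylor's formula with a step $\pm\sqrt h$ inside $\Theta$ now shows that
\begin{equation*}
\|\dot\Lambda_n\|_\infty\leq\frac{2\|\Lambda_n\|_\infty}{\sqrt h}+\sqrt h\,\|\ddot\Lambda_n\|_\infty=\Op\bigl(\sqrt h+(nh^2)^{-1/2}\bigr)=\op(1).
\end{equation*}

The function $\delta_\theta^2w$ is uniformly bounded. Hence \eqref{general} converges uniformly in probability to the continuous function $R$, and $\hat\theta_n$ is consistent. Differentiate \eqref{general} at $\hat\theta_n$ and write $\delta_\theta=\int_{\theta_0}^\theta\dot\mu_t\,dt$. The boundedness of $\dot\mu^2w$, dominated convergence and the bound on $\dot\Lambda_n$ give, with probability tending to one,
\begin{equation*}
0=(H+\op(1))(\hat\theta_n-\theta_0)+\int g\hat\pi^2.
\end{equation*}
With $v_h=K_h*(2g\pi_h)$ we have
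\begin{equation*}
\int g\hat\pi^2=B(h)+\frac1{n+1}\sum_{j=0}^n\bigl(v_h(Z_j)-\ee v_h(Z_j)\bigr)+\int g(\hat\pi-\pi_h)^2.
\end{equation*}
The last term is $\op(n^{-1/2})$ by \eqref{mise}. The functions $v_h-v$ are uniformly bounded and tend to zero pointwise. Each autocovariance of $(v_h-v)(Z_j)$ thus tends to zero, and the one at lag $k\geq1$ is $\lesssim\alpha(k\Delta)$ in absolute value. By dominated convergence, replacing $v_h$ by $v$ costs $\op(n^{-1/2})$.

Finally, $v(Z_j)$ is bounded and centred, with summable mixing coefficients. Theorem 18.5.4 in \cite{ibragimov}, the central limit theorem for such sequences, gives $\zeta_n\convd\mathcal{N}(0,\Sigma)$. Positivity of $\Sigma$ follows as in the last paragraph of the proof of Lemma \ref{l_clt}.
\end{proof}

\appendix
\section{Auxiliary results}
\label{appendix}

Assumptions \ref{a_theta}--\ref{a_holder} are in force. Fix $h_0\in(0,1]$ and a compact interval $J$ in the interior of $I$ such that $S+[-h_0,h_0]\subset J$. Let $\nu$ be the probability measure with density $\pi1_I$. Let $Y_1,Y_2,\ldots$ be the successive observations that fall in $I$. By the strong Markov property they form a Markov chain on $I$, whose kernel we call $Q$.

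\begin{lemma}
\label{l_trace}
\begin{enumerate}
\item[(a)] From every starting point $(Z_j)$ visits $I$ infinitely often. There is an $\epsilon\in(0,1)$ with $P(x,\cdot)\geq\epsilon\nu$ for all $x\in I$.
\item[(b)] The measure $\nu$ is invariant for $Q$, and $Q(x,A)\lesssim\operatorname{Leb}(A)$ uniformly in $x\in I$ and Borel sets $A\subset J$.
\item[(c)] If $f$ is bounded on $I$ and $\nu(f)=0$, then $Gf=\sum_{k\geq0}Q^kf$ satisfies $f=Gf-QGf$ and $\|QGf\|_\infty\leq\|Qf\|_\infty/\epsilon$. Moreover, uniformly in $f$ and $M$,
\begin{equation}
\label{maximal}
\ee\max_{m\leq M}\Bigl(\sum_{i=1}^mf(Y_i)\Bigr)^2\lesssim M\|f\|_\infty^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take successive visits of $X$ to $0$ that are at least $2\Delta$ apart. After a visit at time $T$, the observation made in $(T+\Delta,T+2\Delta]$ lies in $I$ with conditional probability at least $\min_{\Delta\leq t\leq2\Delta}\int p_t(0,y)\nu(dy)>0$. The conditional Borel--Cantelli lemma gives the first claim. For the second, write $p=p_\Delta$ and take $\epsilon=\frac12\min_{I\times I}p$.

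(b) The density of $Q(x,dy)$ with respect to $\nu$ is
\begin{equation*}
p(x,y)+\sum_{k\geq1}\int_{(\rr\setminus I)^k}p(x,z_1)p(z_1,z_2)\cdots p(z_k,y)\prod_{i=1}^k\pi(z_i)dz_i.
\end{equation*}
It is symmetric, so $\nu$ is invariant. Next let $z\in\rr$ and $y\in J$. Take $y^*\in I$ to the right of $J$ if $z\geq0$, and to the left of $J$ if $z<0$. In both cases \eqref{km} gives
\begin{equation*}
p(z,y)\leq\frac{p(0,y)}{p(0,y^*)}\,p(z,y^*)\lesssim p(z,y^*).
\end{equation*}
Integrating over $y^*$ and $y$ shows that $P(z,A)\lesssim\operatorname{Leb}(A)P(z,I)$, uniformly in $z\in\rr$. Therefore
\begin{equation*}
Q(x,A)=\sum_{k\geq0}\ee_x\bigl[1_{\{Z_1,\ldots,Z_k\notin I\}}P(Z_k,A)\bigr]\lesssim\operatorname{Leb}(A)Q(x,I)=\operatorname{Leb}(A).
\end{equation*}

(c) Since $Q(x,\cdot)\geq\epsilon\nu$, we have $\|Qf\|_\infty\leq(1-\epsilon)\|f\|_\infty$. Also $\nu(Qf)=0$, so this bound can be iterated, which proves the claims on $G$. Doob's inequality, applied to the martingale in
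\begin{equation}
\label{poisson}
\sum_{i=1}^mf(Y_i)=Gf(Y_1)-QGf(Y_m)+\sum_{j=2}^m\bigl(Gf(Y_j)-QGf(Y_{j-1})\bigr),
\end{equation}
gives \eqref{maximal}.
\end{proof}

In the null recurrent case $N_n$ need not be asymptotically deterministic, so Anscombe's theorem does not apply. The next lemma replaces it. Its first part is a renewal version of the deterministic equivalent of \cite{chen99}. Its second part rests on an asymptotic independence that is familiar under regular variation, see \cite{kasahara} and \cite{chen00}. We include a proof that needs no such condition.

\begin{lemma}
\label{l_renewal}
Let $(\xi_k,\tau_k)$ be i.i.d.\ pairs with $\tau_k\in\{1,2,\ldots\}$, $\ee\xi_1=0$ and $\ee\xi_1^2=s^2<\infty$. Put
\begin{equation*}
\Xi_m=\sum_{k\leq m}\xi_k,\quad T_m=\sum_{k\leq m}\tau_k,\quad M_n=\sum_{m\geq1}1_{\{T_m\leq n\}},\quad a_n=\frac n{\ee[\tau_1\wedge n]}.
\end{equation*}
Then $a_n\rightarrow\infty$, $a_{n+1}/a_n\rightarrow1$, and both $M_n/a_n$ and $a_n/M_n$ are $\Op(1)$. Furthermore, $\Xi_{M_n}/\sqrt{M_n}\convd\mathcal{N}(0,s^2)$.
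\end{lemma}

\begin{proof}
Dominated convergence gives $a_n\rightarrow\infty$. Since $a_n$ is nondecreasing and $a_n/n$ is nonincreasing, $a_{n+1}/a_n\rightarrow1$. As $\sum_{k\leq M_n+1}(\tau_k\wedge n)\leq2n$, Wald's identity gives $\ee M_n\leq2a_n$. Markov's inequality gives $\pp(M_n<m)\leq\pp(\sum_{k\leq m}(\tau_k\wedge n)\geq n)\leq m/a_n$. This proves the first part.

Fix $u\in\rr$, $t>0$ and a Lipschitz function $\chi$ that vanishes on some half-line $[A,\infty)$, $A>0$. Put $m=\lfloor ta_n\rfloor$ and $m^*=\lceil Aa_n\rceil$. We claim that
\begin{equation}
\label{indep}
\ee\bigl[\chi(M_n/a_n)\bigl(e^{iu\Xi_m/\sqrt m}-e^{-u^2s^2/2}\bigr)\bigr]\rightarrow0.
\end{equation}
Let $E_k=e^{iu\xi_k/\sqrt m}$ and $\varphi=\ee E_1$. Then $\varphi^m\rightarrow e^{-u^2s^2/2}$ and
\begin{equation*}
e^{iu\Xi_m/\sqrt m}-\varphi^m=\sum_{k=1}^m(E_k-\varphi)\varphi^{m-k}\prod_{l<k}E_l.
\end{equation*}
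Define $M_n^{(k)}$ like $M_n$, but with $\tau_k$ replaced by zero. By independence, the $k$th summand multiplied by $\chi(M_n^{(k)}/a_n)$ has mean zero. Moreover, $|E_k-\varphi|\leq|u|\bar\xi_k/\sqrt m$ with $\bar\xi_k=|\xi_k|+\ee|\xi_1|$, and
\begin{equation*}
|\chi(M_n/a_n)-\chi(M_n^{(k)}/a_n)|\lesssim\frac1{a_n}\sum_{l=k}^{m^*}1_{\{T_l-\tau_k\leq n<T_l\}}.
\end{equation*}
Exchanging the $k$th and $l$th pairs shows that
\begin{equation*}
\sum_{l=k}^{m^*}\ee\bigl[\bar\xi_k1_{\{T_l-\tau_k\leq n<T_l\}}\bigr]=\sum_{l=k}^{m^*}\ee\bigl[\bar\xi_l1_{\{T_{l-1}\leq n<T_l\}}\bigr]\leq\ee\max_{l\leq m^*}\bar\xi_l=o(\sqrt{a_n}).
\end{equation*}
Here we used that the events in the second sum are disjoint and that $\ee\bar\xi_1^2<\infty$. Summing over $k\leq m$ gives a total error of order $\sqrt m\,a_n^{-1}o(\sqrt{a_n})=o(1)$. This proves \eqref{indep}.

Now fix $A>1$ and $0<\eta<1/A$. Choose finitely many Lipschitz functions $\chi_j\geq0$ whose sum is at most one and equals one on $[1/A,A]$, each supported within distance $\eta/2$ of a point $t_j\in[1/A,A]$. Applying \eqref{indep} to each pair $(\chi_j,t_j)$ gives
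\begin{equation*}
\bigl|\ee e^{iu\Xi_{M_n}/\sqrt{M_n}}-e^{-u^2s^2/2}\bigr|\leq2\pp\bigl(M_n/a_n\notin[1/A,A]\bigr)+\ee[2\wedge|u|\omega_n]+o(1),
\end{equation*}
where $\omega_n$ is the maximum of $|\Xi_k/\sqrt k-\Xi_l/\sqrt l|$ over $k,l\in[a_n/(2A),2Aa_n]$ with $|k-l|\leq\eta a_n$. By Donsker's theorem the second term vanishes when $n\rightarrow\infty$ and then $\eta\rightarrow0$. Letting $A\rightarrow\infty$ finishes the proof.
\end{proof}

\begin{lemma}
\label{l_clt}
There are constants $a_n\rightarrow\infty$ such that $N_n/a_n$ and $a_n/N_n$ are $\Op(1)$. The series defining $\Sigma$ converges, $\Sigma$ is positive definite, and $\zeta_n\convd\mathcal{N}(0,\Sigma)$.
\end{lemma}

\begin{proof}
The terms of the series are symmetric matrices, because $p_t$ is symmetric. By polarisation and the Cram\'er--Wold device it suffices to consider $f=c^Tv$ with $c\neq0$. This function is bounded, vanishes outside $I$, and has $\nu(f)=2c^T\int g\pi^2=0$.

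We use the splitting construction, see Chapter 4 in \cite{nummelin}. At each visit to $I$ toss a coin with success probability $\epsilon$. After a success draw the next state from $\nu$, and after a failure draw it from $(P(x,\cdot)-\epsilon\nu)/(1-\epsilon)$. The successes cut the path into a finite initial segment and i.i.d.\ blocks independent of it. Let $\tau_k$ be the length of the $k$th block, $\lambda_k$ its number of visits to $I$, and $\xi_k$ the sum of $f$ over it. Then $\lambda_k$ is geometric with mean $1/\epsilon$, and $|\xi_k|\leq\|f\|_\infty\lambda_k$. Comparing the law of large numbers for the blocks with \eqref{maximal} shows that the mean occupation measure of a block, restricted to $I$, is $\nu/\epsilon$. In particular $\ee\xi_1=0$.

Given that the initial segment has length $t$, the sample contains $M=M_{n+1-t}$ complete blocks. Almost surely $N_n/M\rightarrow1/\epsilon$, and the two incomplete pieces contribute at most $\|f\|_\infty(t+\lambda_{M+1})=o(\sqrt M)$ to $\sum_jf(Z_j)$. Lemma \ref{l_renewal} thus gives the claim on $N_n$, as well as $c^T\zeta_n\convd\mathcal{N}(0,\epsilon\ee\xi_1^2)$.

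To identify the variance, let $\bar P(x,\cdot)=P(x,\cdot)-\epsilon1_I(x)\nu$ and $u=\sum_{k\geq0}\bar P^kf$. Thus $u(x)$ is the expected sum of $f$ up to and including the first success. We have $\|u\|_\infty\leq\|f\|_\infty/\epsilon$ and $\nu(u)=\ee\xi_1=0$. Hence $\bar Pu=Pu$ and $u=f+Pu$. Expanding $\xi_1^2$ and using the Markov property, we obtain for every $l$
\begin{equation*}
\epsilon\ee\xi_1^2=\nu(f^2+2fPu)=\nu(f^2)+2\sum_{k=1}^l\nu(fP^kf)+2\nu(fP^{l+1}u).
\end{equation*}
By Lemma \ref{l_trace}(a) the chain $(Z_j)$ is aperiodic and Harris recurrent. Orey's theorem (Chapter 6 in \citealp{nummelin}) states that for such a chain $\lambda P^l\rightarrow0$ in total variation, for every finite signed measure $\lambda$ of total mass zero. Taking $d\lambda=f\,d\nu$ shows that the last term tends to zero. So the series converges and $\epsilon\ee\xi_1^2=c^T\Sigma c$.

Finally, by symmetry and the Chapman--Kolmogorov equation,
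\begin{equation*}
\int f(P^kf)\pi=\int\bigl(\ee_xf(X_{k\Delta/2})\bigr)^2\pi(x)dx\geq0.
\end{equation*}
Thus $c^T\Sigma c\geq\int f^2\pi$. If $f\equiv0$, then the integrable function $\sigma^2\pi^2c^T\dot\mu_0w$ is constant by \eqref{defD}, and hence zero. This contradicts $c^THc>0$.
\end{proof}

For a continuous function $L$ vanishing outside $[-1,1]$, and for $h\leq h_0$, $x\in S$ and $z\in I$, put $k_x^L(z)=L_h(x-z)-(L_h*\pi)(x)$. For a fixed bounded measurable function $\phi$ define
\begin{equation*}
U_m^{L_1,L_2}(h)=\sum_{1\leq i<j\leq m}\int_S\phi(x)k_x^{L_1}(Y_i)k_x^{L_2}(Y_j)dx,\qquad U_m=U_m^{K,K}.
\end{equation*}

\begin{lemma}
\label{l_quadratic}
Uniformly in $M\geq1$ and $0<\eta\leq h_0$,
\begin{equation}
\label{ubound}
\ee\max_{m\leq M}\sup_{\eta\leq h\leq h_0}|U_m(h)|\lesssim M\eta^{-1/2}.
\end{equation}
For the random bandwidth of Assumption \ref{a_h} we have $U_N(h)=\Op(Nh^{-3/4})$. If $Nh\convp\infty$, then also $U_N(h)=\op(N^{3/2})$.
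\end{lemma}

\begin{proof}
First let $h\leq h_0$ be fixed. Since $L_h(x-\cdot)$ is supported in $J$, we have $\nu(k_x^L)=0$, and $\|Qk_x^L\|_\infty\lesssim1$ by Lemma \ref{l_trace}(b). By Lemma \ref{l_trace}(c),
\begin{equation*}
\|QGk_x^L\|_\infty\lesssim1,\qquad|Gk_x^L(z)|\lesssim1+|L_h(x-z)|.
\end{equation*}
Put $C_j^L(x)=QGk_x^L(Y_j)$ and $D_j^L(x)=Gk_x^L(Y_j)-C_{j-1}^L(x)$. The $D_j^L(x)$, $j\geq2$, are martingale differences. The last display and Lemma \ref{l_trace}(b) give
\begin{equation}
\label{dbounds}
\int_S|D_j^L|\lesssim1,\qquad\int_S(D_j^L)^2\lesssim\frac1h,\qquad\ee\bigl[|D_j^L(x)|\bigm|Y_1,\ldots,Y_{j-1}\bigr]\lesssim1.
\end{equation}
Let $A_m(x)=\sum_{i\leq m}k_x^{L_1}(Y_i)$. By \eqref{poisson} and orthogonality of the martingale differences, $\ee\int_SA_m^2\lesssim m/h$.

Substituting $k_x^{L_2}(Y_j)=D_j^{L_2}(x)+C_{j-1}^{L_2}(x)-C_j^{L_2}(x)$ and telescoping in $j$, we get
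\begin{equation*}
U_m^{L_1,L_2}(h)=\sum_{j=2}^m\int_S\phi A_{j-1}D_j^{L_2}+\sum_{i<m}\int_S\phi(x)k_x^{L_1}(Y_i)\bigl(C_i^{L_2}(x)-C_m^{L_2}(x)\bigr)dx.
\end{equation*}
The second sum is bounded by a constant times $m$, and the first is a martingale. By the Cauchy--Schwarz inequality and \eqref{dbounds},
\begin{equation*}
\ee\Bigl(\int_S\phi A_{j-1}D_j^{L_2}\Bigr)^2\lesssim\ee\int_SA_{j-1}^2|D_j^{L_2}|\lesssim\ee\int_SA_{j-1}^2\lesssim\frac jh.
\end{equation*}
Doob's inequality now gives $\ee\max_{m\leq M}|U_m^{L_1,L_2}(h)|\lesssim Mh^{-1/2}$.

With $L(u)=-K(u)-uK'(u)$ we have $h\,\partial_hK_h=L_h$, and so $h\,\partial_hU_m=U_m^{L,K}+U_m^{K,L}$. Hence
\begin{equation*}
\sup_{\eta\leq h\leq h_0}|U_m(h)|\leq|U_m(h_0)|+\int_\eta^{h_0}\bigl(|U_m^{L,K}(h)|+|U_m^{K,L}(h)|\bigr)\frac{dh}h,
\end{equation*}
which proves \eqref{ubound}.

Summing \eqref{ubound} over dyadic ranges of $h$ gives
\begin{equation*}
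\ee\max_{m\leq M}\sup_{h\leq h_0}h^{3/4}|U_m(h)|\lesssim M.
\end{equation*}
By Lemma \ref{l_clt}, the event $a_n/c\leq N\leq ca_n$ has probability arbitrarily close to one for large $c$ and $n$. Taking $M=\lceil ca_n\rceil$ gives $U_N(h)=\Op(Nh^{-3/4})$. If $Nh\convp\infty$, then $\pp(h\geq A/a_n)\rightarrow1$ for every $A$. For $\eta=A/a_n$ the bound in \eqref{ubound} is of order $ca_n^{3/2}A^{-1/2}$. Since $A$ is arbitrary, $U_N(h)=\op(N^{3/2})$.
\end{proof}

\begin{lemma}
\label{l_score}
For every bandwidth satisfying Assumption \ref{a_h} the following hold.
\begin{enumerate}
\item[(a)] Both $\int_S\Gamma_n$ and $\int_S(\hat\pi-\pi_h)^2$ are $\Op(1/(Nh))$.
\item[(b)] $Nh\int g\Gamma_n\convp b$.
\item[(c)] $\int g(\hat\pi^2-\Gamma_n)=N^{-1/2}\zeta_n+B(h)+r_n$, where $r_n=\op(N^{-1/2}+(Nh)^{-1})$. If $Nh\convp\infty$, then $r_n=\op(N^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
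We argue coordinatewise and on the event $\{h\leq h_0,N\geq1\}$, whose probability tends to one. Bounds on maxima over $m\leq M$ are transferred to $m=N$ as in the preceding proof.

For $x\in S$ only observations in $I$ contribute to $\hat\pi(x)$, so $\hat\pi(x)-\pi_h(x)=N^{-1}\sum_{i\leq N}k_x^K(Y_i)$. Also, $\int_S|k_x^K(z)^2-K_h(x-z)^2|dx\lesssim1$. Consequently
\begin{equation}
\label{square}
\int_S\phi(\hat\pi-\pi_h)^2=\int_S\phi\Gamma_n+\frac{2U_N(h)}{N^2}+O\Bigl(\frac1N\Bigr).
\end{equation}
By Lemma \ref{l_quadratic} the last two terms are $\op(1/(Nh))$, and they are $\op(N^{-1/2})$ if $Nh\convp\infty$. Since $\int_S\Gamma_n\leq\kappa/(Nh)$, the choice $\phi=1$ proves (a).

By uniform continuity of $g$ and \eqref{maximal},
\begin{equation*}
Nh\int g\Gamma_n=\frac1N\sum_{i\leq N}\int g(Y_i+hu)K^2(u)du\convp\kappa\nu(g)=b,
\end{equation*}
which is (b).

For (c), let $v_h=K_h*(2g\pi_h)$, which is supported in $J$. Then
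\begin{equation*}
\int g\hat\pi^2=B(h)+\frac1N\sum_{i\leq N}\bigl(v_h(Y_i)-\nu(v_h)\bigr)+\int g(\hat\pi-\pi_h)^2.
\end{equation*}
The last term is handled by \eqref{square} with $\phi=g$. As $\nu(v)=0$, it remains to show that replacing $v_h$ by $v$ costs $\op(N^{-1/2})$. We have
\begin{equation*}
v_h-v=\iint K_h(s)K_h(t)f_{s,t}\,ds\,dt,\qquad f_{s,t}(z)=2g(z+s)\pi(z+s-t)-v(z).
\end{equation*}
Write $\ell=|s|\vee|t|$. Assumption \ref{a_holder} gives $\|f_{s,t}\|_\infty\lesssim\ell^\rho$ for $\ell\leq h_0$. Put
\begin{equation*}
\Psi(s,t)=\max_{m\leq M}\Bigl|\sum_{i\leq m}\bigl(f_{s,t}(Y_i)-\nu(f_{s,t})\bigr)\Bigr|,
\end{equation*}
so that $\ee\Psi^2(s,t)\lesssim M\ell^{2\rho}$ by \eqref{maximal}. By the Cauchy--Schwarz inequality, simultaneously for all $m\leq M$ and $h\leq h_0$,
\begin{align*}
h^{-\rho}\Bigl|\sum_{i\leq m}\bigl((v_h-v)(Y_i)-\nu(v_h-v)\bigr)\Bigr|^2&\leq\frac{\kappa^2}{h^{2+\rho}}\iint_{\ell\leq h}\Psi^2\,ds\,dt\\
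&\leq\kappa^2\iint_{\ell\leq h_0}\frac{\Psi^2}{\ell^{2+\rho}}\,ds\,dt.
\end{align*}
The last expression does not depend on $h$, and its expectation is $\lesssim M$. The cost of the replacement is therefore $\Op(h^{\rho/2}N^{-1/2})=\op(N^{-1/2})$.
\end{proof}

\end{document}
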